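# The limit of complete entrainment in an oscillator associative memory with scattered natural frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ phase oscillators that store $p=\alpha N$ random phase patterns. Their natural frequencies follow a bounded distribution of nonzero width, narrow enough for a single pattern to lock stably. For the Hebb rule we prove that complete entrainment has a sharp threshold at $p=\kappa N/\ln N$, with an explicit $\kappa<1/4$. Below it, almost every pattern has a stable, fully locked state. Above it, and up to a small constant loading rate, there is no such state anywhere in the phase space. We also construct Hermitian couplings, depending on the frequencies, whose stable locked states at a small constant loading rate are exactly the stored patterns.

---

Whether a network can tell from its own activity that a recall has succeeded is a basic question about associative memory. Aonishi, Kurata and Okada [1] proposed that oscillators with scattered natural frequencies can do so through synchrony. In their simulations, all or almost all oscillators were entrained in retrieval states, while spurious states lost synchrony. In this paper, we determine at small loading how far "almost all" can be improved toward "all".

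Two lines of earlier work bear on this question. The first is mean field theory. Kuramoto [2] treated scattered frequencies with uniform couplings, and Cook [3] obtained the capacity $0.038N$ for identical oscillators by the replica method. Ref. [1] joined the two by the self-consistent signal-to-noise analysis (SCSNA) [4]. Yamana, Shiino and Yoshioka [5,6] developed related theories and noted that retrieval at extensive loading is only partially synchronized. These are the closest works to ours. They are not rigorous, and they describe one assumed type of state, so they do not exclude other locked states.

The second line concerns exact storage. In the Hopfield model a typical pattern is a fixed point up to $p=N/(2\ln N)$ [7], and stable fixed points near the patterns survive at extensive loading [8]. For identical oscillators, a second harmonic gives error-free retrieval of order $N/\ln N$ binary patterns [9], and the pseudoinverse rule makes phase patterns exact equilibria [10]. Honeycomb networks have exponentially many stable states and no spurious ones, but those states are dictated by the graph [11].

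We show that scattered frequencies behave differently. Beyond a threshold of order $N/\ln N$, the stable locked states of the Hebb network disappear altogether. A change in the learning rule restores one such state for each of extensively many random patterns, and no others.

Let us consider the model of Ref. [1],
$$
\dot\phi_i=\omega_i+\operatorname{Im}(\bar s_ih_i),\qquad s_i=e^{\mathrm i\phi_i},\qquad h=Cs, \tag{1}
$$
where $C$ is Hermitian. The patterns $\xi^1,\dots,\xi^p$ are the columns of a matrix $\Xi$ whose entries are independent and uniform on the unit circle. The Hebb rule is $C=\Xi\Xi^*/N$, and the order parameter is the overlap vector $z=\Xi^*s/N$. Products of vectors are entrywise, and a vector in front of a matrix acts as a diagonal matrix.

The frequencies are deterministic, with $\sum_i\omega_i=0$. Their empirical distribution tends to a law $g$, and $\max_i|\omega_i|$ tends to $\gamma=\max\{|\omega|:\omega\in\operatorname{supp}g\}$, where $0<\gamma<\infty$. We assume throughout that there is $m>\gamma$ with
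$$
m^2=\int\sqrt{m^2-\omega^2}\,dg,\qquad U:=\int\frac{dg}{2\sqrt{m^2-\omega^2}}<1. \tag{2}
$$
This says that the one-pattern model has a nondegenerate stable locked state, with overlap $m$ and susceptibility $U$. It holds, for example, whenever $\gamma<1/2$. Put
$$
d=m-\gamma,\qquad \kappa=d^2(1-U)^2 .
$$
Since $m<1$ and $U>1/2$, we have $\kappa<1/4$.

Because $\sum_i\dot\phi_i=0$, a *locked state* is an equilibrium of Eq. (1). We identify states that differ by a global rotation. The Jacobian is minus the symmetric matrix of the form
$$
H(x)=\sum_i\rho_ix_i^2-(xs)^*C(xs),\qquad \rho_i=\operatorname{Re}(\bar s_ih_i),\quad x\in\mathbb R^N .
$$
The state is *stable* if $H\ge0$, and *strictly stable* if in addition the rotation is the only null direction.

A *stable locked state with defect set $D$* is defined by holding $s_i$, $i\in D$, at arbitrary values with $|s_i|\le1$. The other oscillators must be in equilibrium, with $H(x)\ge0$ for all $x$ vanishing on $D$. This mirrors mean field theory, where drifting oscillators are replaced by their time averages. Let $k_{\min}$ be the least possible $|D|$.

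**Theorem 1 (Hebb rule).** *For each $\varepsilon\in(0,\kappa)$ there is $\alpha_0=\alpha_0(g,\varepsilon)>0$ such that the following hold with probability tending to one.*

*(i) If $p\le(\kappa-\varepsilon)N/\ln N$, all but $o(p)$ patterns have a strictly stable locked state with overlap $m+o(1)$. If $p$ is at most half this bound, every pattern has one, and there are no other stable locked states.*

*(ii) If $(\kappa+\varepsilon)N/\ln N\le p\le\alpha_0N$ and $\alpha=p/N$, then*
$$
Ne^{-(\kappa+\varepsilon)/\alpha}\le k_{\min}\le Ne^{-(\kappa-\varepsilon)/\alpha}. \tag{3}
$$
*In particular, no stable locked state exists, and the phase differences are unbounded for almost every initial condition.*

**Theorem 2 (a better rule).** *There are $\alpha_0,K>0$, depending on $g$, with the following property. Fix $0<\alpha\le\alpha_0$ and let $p=\lfloor\alpha N\rfloor$. With probability tending to one, there is a Hermitian coupling matrix of norm at most $1+K\sqrt\alpha$ whose stable locked states are exactly $\xi^1,\dots,\xi^p$. Each is strictly stable. For almost every initial condition, bounded phase differences imply convergence to a stored pattern.*

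We now compare these results with the earlier theories. In Ref. [1] the entrained fraction $r$ is the probability that $|\omega|<|m+G|$, where $G$ is a complex Gaussian of variance $\alpha/(1-U)^2$. For our $g$ this gives $1-r=e^{-(\kappa+o(1))/\alpha}$ as $\alpha\to0$. Eq. (3) shows that this exponent is attained and that no stable state beats it.

For identical frequencies, the energy minimum is a stable locked state at every loading. In contrast, $\kappa\to1/4$ as $\gamma\to0$, so the equilibrium limit is singular. Bounded support is necessary for the question to arise: for the Gaussian $g$ simulated in Ref. [1], even one pattern cannot lock completely at large $N$, since then $|h_i|\le1$.

The proofs proceed as follows.

- We solve a regularized fixed point equation near a pattern and count the oscillators whose fields are too weak.
- We show that every stable locked state is a sparse perturbation of such a solution, and that no sparse perturbation repairs all the weak fields.
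- We design couplings for which no field is weak.

The local contraction follows the convexity method of Bovier and Gayrard [12]. Resampling a row is the cavity, or leave-one-out, method; see Ref. [13] for its use in phase synchronization. Lemma 4 uses a form of the stability criterion of Mirollo and Strogatz [14]. The last construction adapts the pseudoinverse rule and the truncation idea behind Kashin representations [15].

In the proofs, $m,U,\gamma,d,\kappa$ are computed from the empirical distribution; they converge to the values above. We let $\alpha$ be any number with $p\le\alpha N$ and $c/\ln N\le\alpha\le\alpha_0$. Small constants are chosen in the order $\delta,\eta,\alpha_0$. The constants $K,c>0$ may change from line to line and depend on $g,\varepsilon,\delta$, but not on $\eta,\alpha,N$. An event is *overwhelming* if its failure probability is smaller than every power of $N$.

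We use concentration on a product of circles [16]: a real function $f$ with Euclidean Lipschitz constant $L$ satisfies
$$
\mathbb E\,e^{f-\mathbb Ef}\le e^{KL^2}. \tag{4}
$$

When studying one pattern, we label it 1 and multiply row $i$ by $\bar\xi_i^1$. Then $\xi^1=\mathbf 1$, and the other entries remain independent and uniform. Overwhelming events hold for all $p$ such choices at once. Put $\psi_i=\arcsin(\omega_i/m)$. The site average of $e^{\mathrm i\psi_i}$ is $m$, so $n=\Xi^*e^{\mathrm i\psi}/N-me_1$ has $n_1=0$. Write $\Xi_S$ for the rows in $S$.

**Lemma 1.** *Let $A$ be a deterministic vector with bounded entries and average $\langle A\rangle$. The following are overwhelming:*
$$
\|\Xi_S\|^2\le KN\big(\alpha+t\ln(e/t)\big)\quad\text{for all } t\le1,\ |S|\le tN, \tag{5}
$$
$$
\|\Xi^*A\Xi/N-\langle A\rangle I\|+\|\Xi^*A\bar\Xi/N-\langle A\rangle e_1e_1^T\|\le K\sqrt\alpha, \tag{6}
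$$
$$
\big|\|n\|^2-p/N\big|\le\alpha^2,\qquad \max_\mu|n_\mu|\le N^{-1/3}. \tag{7}
$$

*Proof.* For a fixed unit vector $w$, the $(\Xi w)_i$ are independent and uniformly subgaussian. Bernstein's inequality and a net of $e^{Kp}$ points give Eq. (6). A further union bound over $S$ gives Eq. (5). The variables $N|n_\mu|^2$, $\mu\ge2$, are independent and subexponential with mean one, which gives Eq. (7). ∎

In particular, $\|\Xi_S\|^2\le K\alpha N$ when $|S|\le\alpha^2N$.

An oscillator in equilibrium in a field $h\neq0$, with $\rho_i\ge0$, has the state
$$
\sigma_i(h)=\Big(\sqrt{|h|^2-\omega_i^2}+\mathrm i\omega_i\Big)\Big/\bar h .
$$
Its derivative is
$$
d\sigma_i=\frac{\mathrm i\sigma_i\operatorname{Im}(\bar\sigma_i\,dh)}{\rho_i}=\frac{dh-\sigma_i^2\,d\bar h}{2\rho_i}. \tag{8}
$$
Let $\Delta=\{|h-m|\le d-\delta\}$. Let $F_i$ be $\sigma_i$ times a smooth cutoff that equals 1 on $\Delta$ and vanishes for $|h-m|\ge d-\delta/2$. Then $|F_i|\le1$, and the first two derivatives of $F_i$ are bounded by $K$.

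Regard $\mathbb C^p$ as a real Euclidean space, and let $\Pi$ project onto the hyperplane $W=\{z:z_1\in\mathbb R\}$. On $W$ define
$$
T(z)=\Pi\Xi^*F(\Xi z)/N,\qquad J(h)=\Pi\Xi^*DF(h)\Xi/N .
$$
Let $J_0$ equal $2U-1$ on $e_1$ and $U$ on its complement, so that $\|J_0\|=U$. Let $\mathcal G$ be the set of $\Xi$ satisfying Lemma 1 for $A=\mathbf 1$ and for the two coefficients in Eq. (8) at $h=m$.

**Lemma 2.** *If $\Xi\in\mathcal G$ and $\|h-m\mathbf 1\|\le t\sqrt N$ with $t\le1$, then $\|J(h)-J_0\|\le K(\sqrt\alpha+\sqrt t)$.*

*Proof.* At $h=m\mathbf 1$, the average of $1/(2\rho_i)$ is $U$, and that of $-\operatorname{Re}\sigma_i^2/(2\rho_i)$ is $U-1$. So Eq. (6) gives the claim there. For general $h$, the sites with $|h_i-m|\le\sqrt t$ change $J$ by at most $K\sqrt t$. There are at most $tN$ other sites, and Eq. (5) bounds their contribution. ∎

Thus $T$ is a contraction with constant $\lambda=(1+U)/2$ on the ball $\mathcal B=\{z\in W:\|z-me_1\|\le\eta\}$. On this ball,
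$$
\|z-z'\|\le K\|(z-Tz)-(z'-Tz')\|. \tag{9}
$$
Since $T(me_1)=me_1+n$, there is a unique fixed point $z^0\in\mathcal B$, within $K\sqrt\alpha$ of $me_1$. Lemma 2 with $t=K\sqrt\alpha$ then gives
$$
z^0=me_1+\frac n{1-U}+O(\alpha^{3/4}). \tag{10}
$$
For $\Xi,\Xi'\in\mathcal G$, compare the two maps $T$ at one point and apply Eq. (9). This gives
$$
\|z^0(\Xi)-z^0(\Xi')\|\le K\|\Xi-\Xi'\|_F/\sqrt N. \tag{11}
$$
If the matrices differ in only $b\le\alpha^2N$ rows, Eq. (5) gives instead
$$
\|z^0(\Xi)-z^0(\Xi')\|\le K\sqrt{\alpha b/N}. \tag{12}
$$

Next we count the exceptional fields. Put $h^0=\Xi z^0$, $\kappa_\pm=\kappa\pm\varepsilon/4$, and
$$
P=\{i:|h_i^0-m|>d-2\delta\},\qquad Q=\{i:|h_i^0|<|\omega_i|-\delta\}.
$$

**Lemma 3.** *For small $\delta$, $\Pr(\Xi\in\mathcal G,\ i\in P)\le e^{-\kappa_-/\alpha}$. In the range of Theorem 1(ii), it is overwhelming that $|P|\le Ne^{-\kappa_-/\alpha}$ and $|Q|\ge Ne^{-\kappa_+/\alpha}$.*

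*Proof.* Constants in $O(\delta)$ depend only on $g$. Fix all rows except row $i$, and choose a completion $\Xi'\in\mathcal G$ if one exists. Let $v=(z^0_\mu(\Xi'))_{\mu\ge2}$. By Eqs. (10) and (12), every completion in $\mathcal G$ satisfies
$$
h_i^0=m+\sum_{\mu\ge2}\xi_i^\mu v_\mu+O(\alpha^{3/4}).
$$
Also $(1-U)^2\|v\|^2\le(1+\delta)\alpha$, and this quantity is at least $(1-\delta)\alpha$ when $p=\alpha N$.

We have $\mathbb Ee^{t\operatorname{Re}(\xi_i^\mu v_\mu)}=I_0(t|v_\mu|)\le e^{t^2|v_\mu|^2/4}$. Chernoff's bound in $K$ equally spaced directions gives
$$
\Pr(\Xi\in\mathcal G,\ |h_i^0-m|>d-3\delta)\le e^{-(\kappa-O(\delta))/\alpha}. \tag{13}
$$
This proves the first claim.

Now let $p=\alpha N$. By Eqs. (7) and (10), the coordinates with $|v_\mu|>N^{-1/4}$ have total norm $O(\alpha^{3/4})$. Their part of the sum has modulus at most $\delta$ with probability at least $1/2$.

Call the remaining, independent part $\Sigma$ and its variance $\varsigma^2$. Put $x=d+6\delta$ and tilt the law by $e^{-t\operatorname{Re}\Sigma}$, where $t=2x/\varsigma^2\le K\ln N$. Since $tN^{-1/4}\to0$, the normalizing constant is $e^{(1+o(1))x^2/\varsigma^2}$ and the tilted mean is $-x+o(1)$. The tilted variance is at most $K\alpha$. By Chebyshev's inequality,
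$$
\Pr(|\Sigma+x|\le\delta)\ge\tfrac12e^{-(x^2+2x\delta+o(1))/\varsigma^2}.
$$
Subtracting the negligible $\Pr(\mathcal G^c)$, we obtain
$$
\Pr(\Xi\in\mathcal G,\ |h_i^0|\le\gamma-3\delta)\ge e^{-(\kappa+O(\delta))/\alpha}. \tag{14}
$$

To pass from probabilities to counts, let $a_i$ be either $|h_i^0-m|-d+3\delta$ or $|\omega_i|-|h_i^0|-\delta$, clipped to $[0,\delta]$. Put $Z=\max_{|S|\le\alpha^2N}\|a_S\|$, so that $\alpha^2\|a\|^2/2\le Z^2\le\|a\|^2$.

By Eqs. (5), (10) and (11), $Z$ is $K\sqrt\alpha$-Lipschitz on $\mathcal G$. Extend it to a 1-Lipschitz function with values in $[0,\sqrt N]$. By Eq. (4), it is overwhelming that $Z=(\mathbb EZ^2)^{1/2}+O(\ln N)$.

For the first choice of $a$, use Eq. (13) and $Z^2\ge\delta^2\min(|P|,\lfloor\alpha^2N\rfloor)$. For the second, use $Z^2\le\delta^2|Q|$, and apply Eq. (14) to the at least $cN$ sites with $|\omega_i|\ge\gamma-\delta$. The logarithmic error is negligible because $Ne^{-\kappa_+/\alpha}\ge N^c$. Factors $K\alpha^{-2}$ are absorbed in the exponents. ∎

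The next lemma covers the whole phase space and makes no choice of gauge.

**Lemma 4.** *For every $\eta>0$ there is $\tau>0$ such that the following is overwhelming when $\alpha\le\tau$. Let $C'\ge0$ be any Hermitian matrix within $\tau$ of $\Xi\Xi^*/N$ in norm. Every stable locked state of $C'$ with at most $\tau N$ defects satisfies, after a rotation, $\|z-me_\mu\|\le\eta$ for some $\mu$.*

*Proof.* Let $\omega\sim g$ and uniform phases $\zeta_1,\zeta_2,\dots$ be independent. Fix a bounded Lipschitz function $\varphi$ and a tolerance. For small $\alpha$, Hoeffding's inequality and a net make it overwhelming that $\|\Xi\|\le2\sqrt N$ and that
$$
\frac1N\sum_i\varphi\big(\omega_i,\xi_i^\mu,(\Xi z)_i\big)-\mathbb E\,\varphi\Big(\omega,\zeta_\mu,\sum_\nu z_\nu\zeta_\nu\Big)
$$
is within the tolerance for all $\mu$ and all $\|z\|\le2$.

We claim that finitely many such estimates imply the conclusion for small $\tau$ and large $N$. Otherwise there is a sequence of counterexamples with $N\to\infty$ and $\tau\to0$, along which these differences vanish for a countable convergence-determining family of $\varphi$.

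Order the $|z_\mu|$ decreasingly, pass to a subsequence, and absorb phases into the patterns, so that $z_\mu\to c_\mu\ge0$ and $\|z\|$ converges. By Lindeberg's theorem, the empirical law of $(\omega_i,\xi_i^\mu,h_i)$ tends to that of $(\omega,\zeta_\mu,\mathsf h)$, where
$$
\mathsf h=\sum_\nu c_\nu\zeta_\nu+G .
$$
Here $G$ is an independent isotropic Gaussian of variance $\lim\|z\|^2-\sum c_\nu^2$.

Outside $D$ we have $|h_i|\ge|\omega_i|$. Since $\mathsf h$ and $\omega$ are independent, $|\mathsf h|\ge\gamma$ almost surely. Hence $G=0$. The essential infimum of $|\sum c_\nu\zeta_\nu|$ is $(c_1-\sum_{\nu\ge2}c_\nu)_+$, so $c_1-\sum_{\nu\ge2}c_\nu\ge\gamma$.

Stability at $x=e_i$ gives $\rho_i\ge C'_{ii}\ge0$, so $s_i=\sigma_i(h_i)$ outside $D$ whenever $h_i\ne0$. The definition of $z$ therefore yields
$$
c_\mu=\mathbb E[\bar\zeta_\mu\Phi(\mathsf h)],\qquad \Phi(h)=\frac1{\bar h}\int\sqrt{|h|^2-\omega^2}\,dg. \tag{15}
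$$
For $|h|>\gamma$, we have $\partial\Phi/\partial h=u(|h|)$, where $u(t)=\frac12\int(t^2-\omega^2)^{-1/2}dg$.

Stability also gives $\sum(\rho_i+\tau)x_i^2\ge|\sum\bar\xi_i^1s_ix_i|^2/N$ for $x$ vanishing on $D$. Take $x_i$ to be the real part, and then the imaginary part, of $\bar\xi_i^1s_i/(\rho_i+\tau)$. In each case the left side is at most $N$. Adding gives $\sum_{i\notin D}(\rho_i+\tau)^{-1}\le2N$. By Fatou's lemma,
$$
\mathbb E\,u(|\mathsf h|)\le1. \tag{16}
$$

Suppose $c_2>0$. The open disc with center $\mathsf h-c_2\zeta_2$ and radius $c_2$ lies in $\{|h|>\gamma\}$. By Green's formula, Eq. (15) for $\mu=2$ says that the average of $u$ over this disc has expectation 1.

The function $u(|h|)$ is a series in $|h|^{-1},|h|^{-3},\dots$ with positive coefficients, and each term is strictly subharmonic. Its average over the boundary circle is therefore strictly larger than its average over the disc. This contradicts Eq. (16).

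Thus $|\mathsf h|=c_1$. By Eqs. (15) and (16), $c_1^2$ is a zero of the strictly concave function $t\mapsto\int\sqrt{t-\omega^2}\,dg-t$ at which the slope is nonpositive. The only such zero is $m^2$. Since $G=0$, we get $\|z-me_1\|\to0$, a contradiction. ∎

Consider now a stable locked state of the Hebb network with $|D|\le\min(\tau,\eta)N$. By Lemma 4 we may assume $z\in\mathcal B$. The vector $y=s-F(h)$ has $|y_i|\le2$ and is supported on $S=D\cup\{i:h_i\notin\Delta\}$. Moreover,
$$
z=T(z)+\Pi\Xi^*y/N. \tag{17}
$$
Since $|S|\le K\eta N$, Eqs. (5) and (9) give $\|h-h^0\|^2\le K(\alpha+\sqrt\eta)|S|\le\delta^2|S|/2$. Every site of $S\setminus(D\cup P)$ has $|h_i-h_i^0|\ge\delta$. Hence
$$
|S|\le2(|D|+|P|). \tag{18}
$$

Two further identities will be used to construct states. Suppose $z=\Pi\Xi^*s/N\in\mathcal B$ and $h=\Xi z$. Writing $\Xi^*s/N=z+\mathrm i\beta e_1$, we find
$$
\sum_i\big(\omega_i+\operatorname{Im}\bar s_ih_i\big)=-N\beta z_1. \tag{19}
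$$
So $h=Cs$ as soon as this sum vanishes.

Suppose also that $\rho_i>0$ outside $D$. On vectors vanishing on $D$, the matrix of $H$ is $\rho^{1/2}(1-M^TM)\rho^{1/2}$, where $Mx=\Xi^*(\mathrm is\rho^{-1/2}x)/\sqrt N$. The nonzero eigenvalues of $M^TM$ are those of $\mathcal J=MM^T$, which is given by
$$
\mathcal Jw=\Xi^*\big(\mathbf 1_{D^c}\,\mathrm is\operatorname{Im}(\bar s\,\Xi w)/\rho\big)/N. \tag{20}
$$

*Proof of Theorem 1(i).* Suppose $\Xi\in\mathcal G$ and $P=\emptyset$. Then $s=F(h^0)$ has unit entries and every term in Eq. (19) vanishes, so $s$ is a locked state. Its overlap is given by Eq. (10).

By Eq. (8), the compression of $\mathcal J$ to the hyperplane $W$ is $J(h^0)$, which has norm at most $\lambda<1$. So $H$ has at most one nonpositive eigenvalue. The rotation supplies it, and $s$ is strictly stable. By Eq. (18), $s$ is the only stable locked state with $z\in\mathcal B$.

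With $\alpha=(\kappa-\varepsilon)/\ln N$, Lemma 3 bounds the failure probability for one pattern by $N^{-c}$, and Markov's inequality gives the first claim. With half this $\alpha$, the bound is $o(1/N)$. A union bound and Lemma 4 give the second claim. ∎

For part (ii), put
$$
k=\lceil4Ne^{-\kappa_-/\alpha}\rceil,\qquad b=\lfloor\tfrac12Ne^{-\kappa_+/\alpha}\rfloor,
$$
so that $N^c\le b\le k\le\alpha^4N$. If $y$ has at most $k$ nonzero entries, each of modulus at most 2, Eq. (17) has a unique solution $z^y\in\mathcal B$. Although $k$ is much larger than $b$, no such $y$ can move $b$ fields appreciably.

**Lemma 5.** *It is overwhelming that $\|\Xi_B(z^y-z^0)\|<\delta\sqrt b$ for all such $y$ and all sets $B$ of size $b$.*

*Proof.* Set $y$ to zero on $B$, and round its other entries toward zero on a grid of mesh $\frac12\sqrt{b/k}$. This changes $y$ by at most $3\sqrt b$. By Eqs. (5) and (9), it changes $\Xi_Bz^y$ by at most $K\alpha\sqrt b$. There remain at most $(KN/b)^{k+b}\le e^{Kk/\alpha}$ pairs $(B,y)$.

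Fix one pair and the rows outside $B$, and choose a completion $\Xi'\in\mathcal G$ if one exists. The vector $w=z^y(\Xi')-z^0(\Xi')$ is now fixed, with $\|w\|^2\le K\alpha k/N$. Since $y$ vanishes on $B$, Eq. (12) holds for $z^y$ as well. Hence every completion $\Xi\in\mathcal G$ satisfies
$$
\|\Xi_B(z^y-z^0)-\Xi_Bw\|\le K\alpha\sqrt b .
$$
The entries of $\Xi_Bw$ are independent and subgaussian at scale $\|w\|$, so
$$
\Pr\big(\|\Xi_Bw\|\ge\delta\sqrt b/2\big)\le2^b\exp\!\Big(-\frac{bN}{K\alpha k}\Big).
$$
Finally, $bN/k^2\ge c\,e^{(2\kappa_--\kappa_+)/\alpha}$ and $2\kappa_->\kappa_+$. For small $\alpha_0$, the union bound is therefore at most $e^{-k}$. ∎

*Proof of Theorem 1(ii).* Suppose a stable locked state has $|D|\le b$. By Eq. (18) and Lemma 3, $|S|\le k$, so its overlap vector is some $z^y$. By Lemma 3 we can choose $B\subset Q\setminus D$ of size $b$. On $B$ we have $|h_i|\ge|\omega_i|>|h_i^0|+\delta$, contradicting Lemma 5. Thus $k_{\min}>b$, which gives the lower bound.

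For the upper bound, let $D_0$ consist of the $\ell=\lceil k/\alpha\rceil$ sites with the smallest $|h_i^0-m|$. These values are at most $K\sqrt\alpha$. Choose $t_0<\pi/2$ with $m\sin t_0>\gamma$. For $|t|\le t_0$, replace $F_i$ by the constant $e^{\mathrm it}$ on $D_0$.

This changes $T$ by at most $K\sqrt{\alpha\ell/N}$ and its derivative by at most $K\alpha$. So the new map has a fixed point $z$, continuous in $t$. Let $h=\Xi z$, and let $s$ be the vector of modified outputs. Then $\|h-h^0\|^2\le K\alpha\ell$.

The set $D=D_0\cup\{i:h_i\notin\Delta\}$ therefore has $|D\setminus D_0|\le|P|+K\alpha\ell\le K\alpha\ell$. Since $F_i$ has bounded support,
$$
\sum_{i\in D}\bar s_ih_i=\ell\big(me^{-\mathrm it}+O(\sqrt\alpha)\big). \tag{21}
$$
Only $D$ contributes to the sum in Eq. (19), so that sum has opposite signs at $\pm t_0$. At some $t$ it vanishes, and $s$ is then a locked state with defect set $D$.

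To check stability, note that $1-\mathcal J\ge1-\lambda-K\alpha\ge c$ as a form on $W$. In the remaining direction $\mathrm iz$, Eq. (20) gives
$$
(1-\mathcal J)\mathrm iz=\mathrm i\,\Xi^*(s\mathbf 1_D)/N .
$$
This vector has squared norm at most $K\alpha\ell/N$. By Eq. (21), its inner product with $\mathrm iz$ is at least $c\ell/N$. For small $\alpha$ the cross term is dominated, so $1-\mathcal J>0$. The state is stable, and $k_{\min}\le2\ell\le Ne^{-(\kappa-\varepsilon)/\alpha}$.

It remains to treat trajectories. Eq. (1) is the gradient flow of an analytic function on $\mathbb R^N$ and conserves $\sum\phi_i$. A trajectory with bounded phase differences is therefore bounded, and bounded trajectories of analytic gradient flows converge [17]. By the center-stable manifold theorem [18] and a countable covering, the initial conditions converging to equilibria with an unstable direction form a null set. Since $k_{\min}\ge1$, every equilibrium has such a direction. ∎

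We turn to the construction. Adding a real multiple of $s_i$ to $h_i$ exerts no torque on oscillator $i$. The next lemma uses this freedom to reconcile uniformly strong fields with Hermitian symmetry. From now on $\delta=d/4$, and $\omega$ denotes the vector of frequencies.

**Lemma 6.** *For small fixed $\alpha$, it is overwhelming that there is a matrix $V_{i\mu}=R_{i\mu}\xi_i^\mu$, with $R_{i\mu}\in[-d/2,d/2]$, such that*
$$
\Xi^*V-V^*\Xi=2\mathrm i\,\Xi^*\omega\Xi,\qquad \|V\|\le K\sqrt{\alpha N}.
$$

*Proof.* The diagonal equations hold because $R$ is real and $\sum\omega_i=0$. We choose the columns $v^\nu$ in order, starting from $v^1=0$. With $<$ denoting the earlier columns, it suffices to solve
$$
\Xi_<^*v^\nu=\Lambda^*\xi^\nu,\qquad \Lambda=V_<-2\mathrm i\,\omega\Xi_< . \tag{22}
$$
Call the past *good* if $\Xi_<$ satisfies Eq. (5), $\|\Xi_<^*\Xi_</N-I\|\le K\sqrt\alpha$, and $\|V_<\|\le\sqrt N$. Then $\|\Lambda\|\le K\sqrt N$. Given a good past, call $\xi$ *good* if $\|\Xi_<^*\xi^2\bar\Xi_<\|$ and $\|\Lambda^*\xi\|$ are at most $K\sqrt\alpha N$.

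Let $q(x)=x(1+4|x|^2/d^2)^{-1/2}$, and put
$$
v(\xi,a)=\xi\operatorname{Re}\big(\bar\xi\,q(\Xi_<a)\big),\qquad a\in\mathbb C^{\nu-1}.
$$
This vector has the required entrywise form. For good $\xi$, the derivative of $a\mapsto\Xi_<^*v(\xi,a)/N$ at zero is $I/2+O(\sqrt\alpha)$. By the proof of Lemma 2, it stays within $1/4$ of $I/2$ on $\|a\|\le\eta$.

The contraction principle gives a unique solution $a(\xi)$ of Eq. (22) in this ball, with $\|a(\xi)\|\le K\sqrt\alpha$. Since $\|v(\xi,a)-v(\xi',a)\|\le d\|\xi-\xi'\|$, it also gives $\|a(\xi)-a(\xi')\|\le K\|\xi-\xi'\|/\sqrt N$.

The good set is symmetric. On it, the map $\xi\mapsto v(\xi,a(\xi))$ is odd, $K$-Lipschitz, and bounded in norm by $K\sqrt{\alpha N}$. Extend it to all $\xi$ with these three properties: apply Kirszbraun's theorem, take the odd part, and project onto a ball. Let $v^\nu$ be its value at $\xi^\nu$. If the past is not good, or the good set is empty, put $v^\nu=0$. In every case, Eq. (4) gives
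$$
\mathbb E\big[e^{\operatorname{Re}w^*v^\nu}\mid\text{past}\big]\le e^{K\|w\|^2}. \tag{23}
$$

Fix a unit vector $x\in\mathbb C^p$ and let $M_\nu=\sum_{\mu\le\nu}x_\mu v^\mu$. Then
$$
\|M_\nu\|^2\le K\alpha N+2\sum_{\mu\le\nu}\operatorname{Re}\big(M_{\mu-1}^*x_\mu v^\mu\big).
$$
Stop when $\|M_\nu\|^2$ first exceeds $L\alpha N$. By Eq. (23), the stopped sum is subgaussian with variance proxy $KL\alpha N$. For a large constant $L$, stopping thus has probability at most $e^{-L\alpha N/K}$. A net of $5^{2p}$ unit vectors makes $\|V\|\le K\sqrt{\alpha N}$ overwhelming.

Together with Lemma 1, this makes every past good. Each $\xi^\nu$ is then good with overwhelming probability. The first condition is Eq. (6) in the gauge $\xi^\nu=\mathbf 1$. The second follows from Eq. (4) and $\mathbb E[\|\Lambda^*\xi^\nu\|^2\mid\text{past}]\le KpN$. So Eq. (22) is solved at every step. ∎

*Proof of Theorem 2.* We make the columns of $e^{\mathrm i\psi}\Xi$ the stable locked states. Applying the construction to $e^{-\mathrm i\psi}\Xi$, which has the same law as $\Xi$, then gives the theorem. Define
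$$
Y=m\Xi+e^{\mathrm i\psi}V,\qquad \Gamma=(e^{\mathrm i\psi}\Xi)^*Y,\qquad C'=Y\Gamma^{-1}Y^* .
$$
We have $\Gamma=\Xi^*(m\cos\psi-\mathrm i\omega)\Xi+\Xi^*V$. This is Hermitian by Lemma 6, and $\Gamma/N=m^2I+O(\sqrt\alpha)$ by Eq. (6). Hence
$$
C'\ge0,\qquad \|C'-C\|\le K\sqrt\alpha,\qquad C'e^{\mathrm i\psi}\Xi=Y,
$$
where $C$ is the Hebb matrix. In particular, $\|C'\|\le1+K\sqrt\alpha$.

In the gauge $\xi^1=\mathbf 1$, the state $s^\circ=e^{\mathrm i\psi}$ has field $h_i^\circ=m+R_{i1}s_i^\circ$. It is locked, with $\rho_i\ge d/2$ and $|h_i^\circ-m|\le d-2\delta$. Its overlap vector is $z^\circ=me_1+n$.

By Lemma 2 and Eq. (20), the form $\sum\rho_ix_i^2-(xs^\circ)^*C(xs^\circ)$ is at least $c\|x\|^2$ on a hyperplane. Replacing $C$ by $C'$ costs only $K\sqrt\alpha\|x\|^2$. The rotation is a null vector of the resulting form, so $s^\circ$ is strictly stable.

Let $s$ be any stable locked state of $C'$, with field $h=C's$. By Lemma 4 we may assume $z\in\mathcal B$. The vector $y=s-F(h)$ is supported on at most $\|h-h^\circ\|^2/\delta^2\le K\eta N$ sites. So both $\|y\|$ and $\|s-s^\circ\|$ are at most $K\|h-h^\circ\|$. From
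$$
h-h^\circ=\Xi(z-z^\circ)+(C'-C)(s-s^\circ)
$$
we get $\|h-h^\circ\|\le K\sqrt N\|z-z^\circ\|$.

Now $z-z^\circ=\Pi\Xi^*(F(h)-F(h^\circ)+y)/N$. Apply Lemma 2 along the segment from $h^\circ$ to $h$, and Eq. (5) to $y$. This gives
$$
\|z-z^\circ\|\le\big(\lambda+K\sqrt\alpha+K\eta^{1/4}\big)\|z-z^\circ\| .
$$
The factor is less than one, so $z=z^\circ$ and $s=s^\circ$. The statement about initial conditions follows as in Theorem 1(ii). ∎

Several questions remain. Our $\alpha_0$ is not explicit, and we do not claim that it reaches the capacity computed in Ref. [1]. Eq. (3) concerns static defects and does not count the drifting oscillators along a trajectory. Theorem 2 does not estimate basins of attraction or exclude attractors that keep drifting.

For the proposal that synchrony signals recall, the two theorems separate the learning rule from the oscillators. With the Hebb rule at small extensive loading, a test for synchrony must tolerate some unlocked oscillators, or it will reject almost every trajectory. With couplings of essentially the same norm that take the frequencies into account, complete synchrony certifies an error-free recall for almost every initial condition.

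**References**

[1] T. Aonishi, K. Kurata and M. Okada, arXiv:cond-mat/9808090 (1998).

[2] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[3] J. Cook, J. Phys. A **22**, 2057 (1989).

[4] M. Shiino and T. Fukai, J. Phys. A **25**, L375 (1992).

[5] M. Yamana, M. Shiino and M. Yoshioka, arXiv:cond-mat/9901301 (1999).

[6] M. Yoshioka and M. Shiino, arXiv:cond-mat/9903316 (1999).

[7] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, IEEE Trans. Inf. Theory **33**, 461 (1987).

[8] C. M. Newman, Neural Networks **1**, 223 (1988).

[9] T. Nishikawa, Y.-C. Lai and F. C. Hoppensteadt, Phys. Rev. Lett. **92**, 108101 (2004).

[10] T. Aoyagi, Phys. Rev. Lett. **74**, 4075 (1995); F. Sbravati and A. Todri-Sanial, arXiv:2608.30800 (2026).

[11] A. Ogranovich, T. Guo, A. R. Venkatakrishnan, M. Shapiro, F. Bullo and F. Pasqualetti, arXiv:2604.01469 (2026); see also arXiv:2504.03102 (2025).

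[12] A. Bovier and V. Gayrard, Probab. Theory Relat. Fields **107**, 61 (1997).

[13] Y. Zhong and N. Boumal, SIAM J. Optim. **28**, 989 (2018).

[14] R. E. Mirollo and S. H. Strogatz, Physica D **205**, 249 (2005).

[15] Y. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory **56**, 3491 (2010).

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001), Chap. 5.

[17] S. Łojasiewicz, in *Seminari di Geometria 1982–1983* (Bologna, 1984), p. 115.

[18] M. Shub, *Global Stability of Dynamical Systems* (Springer, 1987), Theorem III.7.
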